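# Sharp Conditions on Variable Resolvent Parameters in Self-Adaptive Algorithms for Split Variational Inclusion and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the three self-adaptive algorithms of Tang and Cho are studied with variable resolvent parameters $\lambda_n$ and $r_n$. The problem is assumed to be solvable, and $\lambda_n$, $r_n$ and the weight of the equilibrium step are bounded away from zero. Let the step size factor $\rho\in(0,4)$ be constant and let $q\ge1$. We prove that the first two algorithms converge for all problems and all such parameters with $\lambda_{n+1}\le q\lambda_n$ if and only if $\rho\le\max\{2,4/q\}$. For the third algorithm with constant weights, the exact bound on $\rho$ is found when the growth of $\lambda_n$ is unrestricted. Beyond these bounds, the iterates can tend to infinity in the plane, with periodic $\lambda_n$. For the basic iteration, which has no averaging and no equilibrium step, a given sequence $\{\lambda_n\}$ preserves weak convergence for all problems and all $\rho\in(0,4)$ if and only if $\limsup\lambda_{n+1}/\lambda_n\le1$.

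## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ be nonempty, closed and convex, and $\phi:C\times C\to\mathbb R$ be a bifunction. The *equilibrium problem* [2] asks for $x^*\in C$ with $\phi(x^*,y)\ge0$ for all $y\in C$. Its solution set is denoted by $\mathrm{EP}(\phi)$. Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split variational inclusion problem* [3,4] asks for a zero of $B_1$ whose image is a zero of $B_2$. We are concerned with common solutions:

$$\text{Find a point of } S:=\{x\in \mathrm{EP}(\phi): 0\in B_1x,\ 0\in B_2Ax\}.\tag{1}$$

The method of Byrne et al. [4] for the split problem needs a bound on $\|A\|$. López et al. [5] avoided such a bound for split feasibility problems by a self-adaptive step size. Moudafi and Thakur [6] put the residuals $f$ and $g$ of both constraints into the step size, and they required its factor $\rho_n$ to stay below $4f/(f+g)$. Tang and Cho [1] used this step size in three algorithms for the problem (1), with $\rho_n$ anywhere in a compact subset of $(0,4)$.

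In [1], the parameters $\lambda$ and $r$ of the resolvents are fixed. This looks like a matter of convenience. The proximal point algorithm needs only $\inf\lambda_n>0$, and $\lambda_n\to\infty$ is the classical way to accelerate it [7]. A positive lower bound also suffices for split methods whose step sizes depend on $\|A\|$ (see, for example, Chuang [8]).

The purpose of this paper is to determine how far the results of [1] extend to variable parameters. We assume that $S\neq\varnothing$, that $\rho_n\equiv\rho\in(0,4)$, and that the parameters are admissible in the sense of Section 3.1. In particular, $\lambda_n$, $r_n$ and the weight $1-\beta_n$ of the equilibrium step are bounded away from zero. We obtain the following results.

1. For $q\ge1$, Algorithms 1 and 2 always converge under the restriction $\lambda_{n+1}\le q\lambda_n$ if and only if $\rho\le\max\{2,4/q\}$.
2. Algorithm 3 with constant weights $\alpha,\beta$ always converges, with no restriction on the growth of $\lambda_n$, if and only if
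$$\rho\le2+\frac{2(1-\alpha)(1+\beta)}{2-\alpha(1-\beta)}.$$
3. For the basic iteration, which has no averaging and no equilibrium step, the first bound is exact even for the single sequence $\lambda_n=q^n$. Moreover, a given sequence allows the whole range $\rho\in(0,4)$ if and only if $\limsup\lambda_{n+1}/\lambda_n\le1$.

Thus $\lambda_n=\exp\sqrt n$ is harmless. In contrast, infinitely many increases by one percent, however far apart, can make the basic iteration unbounded when $\rho$ is close to $4$.

The descent estimate (48) of [1] gives a decrease only under the restriction of [6], so we prove all convergence statements independently. The averaging of graph points in our proof is related to the transportation formula of Burachik et al. [9]. Building an orbit from a chain of planar pieces in $\ell^2$ is an idea of Genel and Lindenstrauss [10] and Hundal [11]. Bounds on ratios of consecutive parameters are familiar from other adaptive methods [12]. Sharp parameter conditions were recently obtained for the golden ratio algorithm [13] and for viscosity iterations with vanishing resolvent parameters [14]. To our knowledge, no growth restriction on $\lambda_n$ was known for the step size of [1].

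The paper is organized as follows. Section 2 contains the preliminary lemmas. In Section 3, we prove the convergence theorem and construct the divergent examples. Applications are given in Section 4, and the three algorithms are compared in Section 5.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$ and $J^B_\lambda=(I+\lambda B)^{-1}$. The following facts can be found in [15]. If $B$ is maximal monotone, then $J_\lambda^B$ and $I-J^B_\lambda$ are firmly nonexpansive, $B^{-1}(0)$ is closed and convex, and the graph of $B$ is sequentially weak-strong closed. Every monotone set extends to the graph of a maximal monotone operator.

As in [1], the bifunction satisfies the following conditions for all $x,y,z\in C$:

- **(A1)** $\phi(x,x)=0$;
- **(A2)** $\phi(x,y)+\phi(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- **(A4)** $\phi(x,\cdot)$ is convex and lower semi-continuous.

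**Lemma 1** (see [16]). *For $r>0$ and $x\in H_1$, there is a unique $z=T_rx\in C$ such that $\phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover, there is a maximal monotone operator $B_0$ with $B_0^{-1}(0)=\mathrm{EP}(\phi)$ and $T_r=J^{B_0}_r$ for all $r>0$.*

**Lemma 2** (see [15,17]).

(1) *Let $S\ne\varnothing$. If $\|x_n-z\|$ converges for each $z\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

(2) *Let $\Gamma_n\ge0$ and $\Gamma_{n+1}\le(1-\tau_n)\Gamma_n+\tau_n\chi_n$, where $\tau_n\in(0,1)$, $\sum\tau_n=\infty$ and $\limsup\chi_n\le0$. Then $\Gamma_n\to0$.*

**Lemma 3.** *Let $B$ be maximal monotone, $\lambda>0$ and $e\in\lambda Bu$. For a point $y$, put $s=\|y-J^B_\lambda y\|$ and $t=\|y-u-e\|$. Then*

$$\|e\|^2+\mu\|y-u\|^2\ge\mu s^2+(s-t)_+^2\qquad\text{for all }\mu\in[0,1].$$

**Proof.** Put $g=y-J^B_\lambda y$ and $f=y-u$. Monotonicity gives $\langle g-e,f-g\rangle\ge0$, that is, $\|e+f-2g\|\le\|f-e\|=t$. Hence $\|e+f\|\ge2s-t$. It follows that $2\|e\|\ge\|e+f\|-t\ge2(s-t)$, which is the case $\mu=0$. Also,

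$$2\|e\|^2+2\|f\|^2\ge(2s-t)_+^2+t^2\ge2s^2+2(s-t)_+^2,$$

which is the case $\mu=1$. The general case is a convex combination of these two. □

## 3. The Main Results

Throughout this section, a *problem* means data as in (1) that satisfy (A1)–(A4) and $S\neq\varnothing$.

### 3.1. Iterative Algorithms

Define $G_n=I-J^{B_1}_{\lambda_n}$, $E_n=(I-J^{B_2}_{\lambda_n})A$ and $F_n=A^*E_n$. Given $x_n$, compute

$$
\begin{aligned}
y_n&=\beta_nx_n+(1-\beta_n)T_{r_n}x_n,\\
\gamma_n&=\frac{\rho_n}{2}\cdot\frac{\|E_ny_n\|^2+\|G_ny_n\|^2}{\|F_ny_n\|^2+\|G_ny_n\|^2},\\
w_n&=y_n-\gamma_nF_ny_n,\qquad u_n=J^{B_1}_{\lambda_n}w_n,
\end{aligned}\tag{2}
$$

where $\gamma_n=0$ if the denominator vanishes. The algorithms of [1], with $\lambda,r$ replaced by $\lambda_n,r_n$, continue as follows.

**Algorithm 1.** $x_{n+1}=\alpha_nx_n+(1-\alpha_n)u_n$, where $\alpha_n\in[0,1)$ and $\alpha_n\to0$.

**Algorithm 2.** $x_{n+1}=\alpha_nx_0+(1-\alpha_n)u_n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

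**Algorithm 3.** $x_{n+1}=(1-\alpha_n-\tau_n)x_n+\alpha_nu_n$, where $\inf\alpha_n>0$, $0<\tau_n\le1-\alpha_n$, $\tau_n\to0$ and $\sum\tau_n=\infty$.

All three have the form

$$\tilde x_n=(1-\omega_n)x_n+\omega_nu_n,\qquad x_{n+1}=\tau_n\bar x+(1-\tau_n)\tilde x_n.\tag{3}$$

In Algorithm 1, $\omega_n=1-\alpha_n$ and $\tau_n=0$. In Algorithm 2, $\omega_n=1$, $\tau_n=\alpha_n$ and $\bar x=x_0$. In Algorithm 3, $\omega_n=\alpha_n/(1-\tau_n)$ and $\bar x=0$.

The parameters are called *admissible* if, for some $\varepsilon\in(0,1)$,

$$\lambda_n,r_n\ge\varepsilon,\qquad\varepsilon\le\rho_n\le4-\varepsilon,\qquad\varepsilon\le\omega_n\le1,\qquad0\le\beta_n\le1-\varepsilon,$$

and either $\tau_n\equiv0$, or $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum\tau_n=\infty$. The upper bound on $\beta_n$ is not imposed in [1]. It prevents the equilibrium step from being switched off.

Unlike [1], we allow $\alpha_n=0$ in Algorithm 1. The *basic iteration* is the case $\alpha_n\equiv0$, $\rho_n\equiv\rho$, $C=H_1$ and $\phi=0$, namely

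$$x_{n+1}=J^{B_1}_{\lambda_n}(x_n-\gamma_nF_nx_n).$$

### 3.2. Convergence Analysis for Algorithms 1–3

Put $\theta_n=\rho_n/4$ and

$$\mu(\omega,\beta)=\frac{(1-\omega)(1+\beta)}{2-\omega(1-\beta)}\in[0,1].$$

With $P=(1+\beta)/(1-\beta)$, minimizing a quadratic gives

$$\min_{b\in\mathbb R}\{Pb^2+(1-\omega)(d-b)^2\}=\mu(\omega,\beta)d^2,\tag{4}$$

and the minimum is attained at $b=\mu(\omega,\beta)d/P$. We consider two conditions:

- **(C1)** $\displaystyle\limsup_{n\to\infty}\,(\lambda_n/\lambda_{n-1})^2\,(1-\omega_n+\omega_n\theta_n^2)\le1$;
- **(C2)** $\displaystyle\limsup_{n\to\infty}\,\bigl(\rho_n-2-2\mu(\omega_n,\beta_n)\bigr)\le0$.

In this subsection, the parameters are admissible, and we write

$$s_n=\|G_ny_n\|,\quad\eta_n=\|E_ny_n\|,\quad p_n=\|F_ny_n\|,\quad t_n=\gamma_np_n,\quad b_n=\|x_n-T_{r_n}x_n\|,$$

$$e_n=w_n-u_n,\qquad\Xi_n=t_n^2-2\gamma_n\eta_n^2,\qquad R_n=s_n^2+\eta_n^2+t_n^2.$$

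For $z\in S$, firm nonexpansiveness gives $\langle F_ny_n,y_n-z\rangle\ge\eta_n^2$ and

$$\|y_n-z\|^2\le\|x_n-z\|^2-(1-\beta_n^2)b_n^2,$$

$$\|u_n-z\|^2+\|e_n\|^2\le\|w_n-z\|^2\le\|y_n-z\|^2+\Xi_n.$$

Consequently,

$$\|\tilde x_n-z\|^2\le\|x_n-z\|^2+\omega_n\Bigl[\Xi_n-(1-\beta_n^2)b_n^2-\|e_n\|^2-(1-\omega_n)\|u_n-x_n\|^2\Bigr].\tag{5}$$

The term $\Xi_n$ can be positive. First, we estimate it in two ways.

**Lemma 4.** *There is $c>0$, depending only on $\varepsilon$ and $\|A\|$, such that*

$$\Xi_n\le\theta_n^2s_n^2-cR_n,\tag{6}$$

$$\Xi_n\le(2\theta_n-1)s_n^2+(s_n-t_n)_+^2-cR_n.\tag{7}$$

**Proof.** We omit the index $n$ and denote by $K$ various constants depending only on $\varepsilon$ and $L=\max\{1,\|A\|\}$. If $p=s=0$, then $\eta^2\le\langle Fy,y-z\rangle=0$ and all terms vanish. Otherwise, $p\le L\eta$ gives $\gamma\ge2\theta/L^2$, and the definition of $\gamma$ gives

$$t^2=2\theta\gamma\eta^2+\theta^2s^2-(\gamma-\theta)^2s^2.\tag{8}$$

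Thus $\Xi=\theta^2s^2-U$, where $U=(\gamma-\theta)^2s^2+2(1-\theta)\gamma\eta^2$. Clearly, $\eta^2\le KU$. If $s^2\le3p^2$, then $s^2\le3L^2\eta^2\le KU$. If $s^2>3p^2$, then $\gamma\ge3\theta/2$, and again $s^2\le KU$. Now (8) gives $t^2\le KU$, and (6) follows.

Next, put $V=(t-\theta s)^2+(\gamma-\theta)^2s^2$. By (8),

$$2\gamma\eta^2=V/\theta+2s(t-\theta s),\qquad\Xi=(2\theta-1)s^2+(s-t)^2-V/\theta.$$

Since $(s-t)^2\le(s-t)_+^2+V$ and $\theta\le1-\varepsilon/4$, it remains to show that $R\le KV$. The first identity gives $\eta^2\le K(V+s\sqrt V)$. Also, $\gamma|p-s|\le|t-\theta s|+|\gamma-\theta|s\le2\sqrt V$. Hence

$$s^2\le2L^2\eta^2+2(p-s)^2\le K(V+s\sqrt V).$$

Therefore $s^2\le KV$ and $\eta^2\le KV$. Finally, $t\le s+\sqrt V$. □

**Lemma 5.** *Assume (C1) or (C2), and put $D_n=R_n+b_n^2$. There are $c_1\in(0,1)$, $K>0$ and numbers $N_n\ge0$ such that, for all large $n$ and all $z\in S$,*

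$$\|\tilde x_n-z\|^2+N_{n+1}\le\|x_n-z\|^2+(1-c_1)N_n-c_1D_n+K\tau_n^2\|\bar x-\tilde x_n\|^2.\tag{9}$$

**Proof.** **Case I: (C2) holds.** Put $\mu_n=\mu(\omega_n,\beta_n)$. Since $\|x_n-y_n\|=(1-\beta_n)b_n$, formula (4) and the triangle inequality give

$$(1-\beta_n^2)b_n^2+(1-\omega_n)\|u_n-x_n\|^2\ge\mu_n\|y_n-u_n\|^2.$$

We have $e_n\in\lambda_nB_1u_n$ and $\|y_n-u_n-e_n\|=t_n$. By Lemma 3 and (7), the bracket in (5) is at most

$$(2\theta_n-1-\mu_n)s_n^2-cR_n\le-cR_n/2$$

for large $n$. It is also at most $R_n-\varepsilon b_n^2$. A convex combination of these bounds, with a small weight on the second, proves (9) with $N_n=0$.

**Case II: (C1) holds.** Put $\lambda_{-1}=\lambda_0$ and $q_n=\max\{1,\lambda_n/\lambda_{n-1}\}$. Then (C1) also holds with $q_n$ in place of $\lambda_n/\lambda_{n-1}$. Fix $\hat x_0\in S$, put $M_0=0$, and define

$$\hat x_{n+1}=(1-\omega_n)\hat x_n+\omega_nu_n,$$

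$$M_{n+1}=(1-\omega_n)q_n^2M_n+\omega_n\|e_n\|^2+\omega_n(1-\omega_n)\|u_n-\hat x_n\|^2.$$

We claim that, for all $y\in H_1$ and $\lambda>0$,

$$\|y-J^{B_1}_\lambda y\|^2\le\|y-\hat x_n\|^2+\max\{1,\lambda/\lambda_{n-1}\}^2M_n.$$

For $n=0$, this is Lemma 3 with $\mu=1$ and $e=0$. The same lemma gives

$$\|y-J^{B_1}_\lambda y\|^2\le\|y-u_n\|^2+(\lambda/\lambda_n)^2\|e_n\|^2.\tag{10}$$

Add $\omega_n$ times (10) to $1-\omega_n$ times the claim for $n$. Since $\max\{1,\lambda/\lambda_{n-1}\}\le q_n\max\{1,\lambda/\lambda_n\}$, we obtain the claim for $n+1$. In particular,

$$s_n^2\le\|y_n-\hat x_n\|^2+q_n^2M_n.\tag{11}$$

Choose $\vartheta\in(0,1)$ with $1-\vartheta^2\le c/2$, and put $d_n=\|x_n-\hat x_n\|$. We have $\vartheta\|a+a'\|^2\le\|a\|^2+K_1\|a'\|^2$ for all vectors $a,a'$, where $K_1=\vartheta/(1-\vartheta)$. Therefore,

$$\vartheta s_n^2\le(1-\beta_n^2)b_n^2+K_1d_n^2+q_n^2\vartheta M_n,$$

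$$\vartheta M_{n+1}\le(1-\omega_n)q_n^2\vartheta M_n+\omega_n\|e_n\|^2+\omega_n(1-\omega_n)\|u_n-x_n\|^2+K_1d_n^2.$$

By (6), $\Xi_n\le\vartheta^2\theta_n^2s_n^2-cR_n/2$. Combining these three estimates with (5), we get

$$
\begin{aligned}
\|\tilde x_n-z\|^2+\vartheta M_{n+1}\le{}&\|x_n-z\|^2+q_n^2(1-\omega_n+\vartheta\omega_n\theta_n^2)\,\vartheta M_n\\
&-\omega_n\bigl[cR_n/2+(1-\vartheta)\varepsilon b_n^2\bigr]+2K_1d_n^2.
\end{aligned}
$$

The coefficient of $\vartheta M_n$ has upper limit less than $1$, by (C1) and because $(1-\vartheta)\omega_n\theta_n^2$ is bounded away from zero. Finally,

$$x_{n+1}-\hat x_{n+1}=(1-\omega_n)(x_n-\hat x_n)+\tau_n(\bar x-\tilde x_n),$$

so $d_{n+1}^2\le(1-\varepsilon)d_n^2+\tau_n^2\|\bar x-\tilde x_n\|^2/\varepsilon$. Thus (9) holds with $N_n=\vartheta M_n+4K_1d_n^2/\varepsilon$. □

**Theorem 1.** *Let the parameters be admissible and satisfy (C1) or (C2). If $\tau_n\equiv0$, then the sequence generated by (2)–(3) converges weakly to a point of $S$. Otherwise, it converges strongly to $P_S\bar x$, the metric projection of $\bar x$ onto $S$.*

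**Proof.** Suppose that $x_n\rightharpoonup x^*$ and $D_n\to0$ along a subsequence. Along it, $T_{r_n}x_n$ and $J^{B_1}_{\lambda_n}y_n$ converge weakly to $x^*$, and $J^{B_2}_{\lambda_n}Ay_n$ converges weakly to $Ax^*$. At these points, $B_0,B_1,B_2$ have values of norms $b_n/r_n$, $s_n/\lambda_n$, $\eta_n/\lambda_n$, which tend to zero. Hence $x^*\in S$.

If $\tau_n\equiv0$, then (9) shows that $\|x_n-z\|^2+N_n$ converges for each $z\in S$ and that $\sum(N_n+D_n)<\infty$. Lemma 2(1) applies.

Otherwise, put $z=P_S\bar x$ and $\Gamma_n=\|x_n-z\|^2+(1-c_1)N_n$. For large $n$, we have $2K\tau_n\le1$ and $\tau_n\le\min\{c_1,1/2\}$. With $K_2=2K\|\bar x-z\|^2$, (9) gives

$$(1-\tau_n)\|\tilde x_n-z\|^2+N_{n+1}\le\Gamma_n-c_1D_n+K_2\tau_n^2.$$

Multiply this by $1-\tau_n$ and use

$$\|x_{n+1}-z\|^2\le(1-\tau_n)^2\|\tilde x_n-z\|^2+2\tau_n\langle\bar x-z,x_{n+1}-z\rangle.$$

We obtain $\Gamma_{n+1}\le(1-\tau_n)\Gamma_n+\tau_n\chi_n$, where

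$$\chi_n=2\langle\bar x-z,x_{n+1}-z\rangle+K_2\tau_n-\frac{c_1D_n}{2\tau_n}.$$

Since $\chi_n\le(\Gamma_{n+1}+K_3)/2$ for a constant $K_3$, we have $\Gamma_{n+1}\le\max\{\Gamma_n,K_3\}$. Thus $\{x_n\}$ is bounded.

Suppose that $\chi_n\ge\chi>0$ along a subsequence. Along it, $D_n\to0$, and we may assume that $x_n\rightharpoonup x^*\in S$. Since $\|e_n\|\le s_n+t_n$, we have $\|u_n-x_n\|\le b_n+s_n+2t_n\to0$, and so $x_{n+1}\rightharpoonup x^*$. This gives $\chi\le2\langle\bar x-z,x^*-z\rangle\le0$, a contradiction. Hence $\limsup\chi_n\le0$, and Lemma 2(2) gives $x_n\to z$. □

### 3.3. Divergence Analysis in the Plane

We identify a Euclidean plane with $\mathbb C$. A point $x$ is said to have the *coefficient* $m\in\mathbb R$ for an operator $B$ if $imx\in Bx$. In this case, $J^B_\lambda((1+i\lambda m)x)=x$. We have

$$\langle imx-im'x',x-x'\rangle=(m-m')|x||x'|\sin(\arg x-\arg x').\tag{12}$$

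Hence, in the open right half-plane, coefficients that do not decrease with the argument define a monotone set. It remains monotone when the pair $(0,0)$ is added.

All our examples use the following computation. Let $\theta=\rho/4$ and $0<h<1$. Suppose that one step of (2) has $y\ne0$ and

$$Gy=\frac{ihs}{1+ihs}\,y,\qquad Fy=\frac{ihp}{1+ih^3p}\,y,\qquad\|Ey\|=h\|Fy\|,\qquad u=\frac{y-\gamma Fy}{1+iha}.\tag{13}$$

Let $h\to0$, with $s,p,a$ in compact subsets of $(0,\infty)$. Uniformly, $y-\gamma Fy=(1-ih\gamma p+O(h^4))y$ and $\gamma p\to t:=2\theta ps^2/(p^2+s^2)$. Therefore,

$$\arg(u/y)=-(t+a)h+o(h),\qquad|u/y|^2=1+(t^2-a^2)h^2+o(h^2).\tag{14}$$

For $s=p=1$, we have $t=\theta$, and we denote $u/y$ by $\zeta=\zeta(\theta,a,h)$. This number is defined and continuous for $\theta\in(0,1]$.

**Theorem 2.** *Let $\rho\in(0,4)$, $\beta\in[0,1)$, $\omega\in(0,1]$ and $q>1$ satisfy one of the following conditions:*

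(1) *$\omega=1$ and $\rho>\max\{2,4/q\}$;*

(2) *$\omega<1$, $\rho>2+2\mu(\omega,\beta)$, and $q$ is sufficiently large;*

(3) *$\rho>3+\beta$ and $\log q\ge K_0\omega$, where $K_0$ is a suitable constant depending only on $\rho$ and $\beta$.*

*Then there are a problem in $H_1=H_2=\mathbb C$ with $S=\{0\}$, a positive periodic sequence with $\lambda_{n+1}\le q\lambda_n$, a compact interval $\mathcal I\subset(0,\infty)$ and $\delta>0$ with the following property. Whenever*

$$x_0=1,\quad|\bar x|\le1,\quad\rho_n\equiv\rho,\quad\beta_n\equiv\beta,\quad|\omega_n-\omega|\le\delta,\quad0\le\tau_n\le\delta,$$

*one can choose $r_n\in\mathcal I$ so that the iterates of (2)–(3) satisfy $|x_n|\to\infty$.*

**Proof.** Put $P=(1+\beta)/(1-\beta)$. We divide the proof into four steps.

**Step 1.** We find $a\in(1-\theta,1)$, $b_0\in(0,\theta+a)$, $Q\in(1,q]$ and a continuous nondecreasing function $m:\mathbb R\to(0,\infty)$ such that

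$$\Delta_0:=\omega\bigl[\theta^2-a^2-Pb_0^2-(1-\omega)(\theta+a-b_0)^2\bigr]>0\tag{15}$$

and, with $v=\omega(\theta+a-b_0)$,

$$m(b_0-1)=1,\qquad m(b_0-\theta-a)=a,\qquad m(\xi-v)=m(\xi)/Q.\tag{16}$$

In case (1), take $Q=q$ and $\max\{1-\theta,1/q\}<a<\theta$. Take $b_0\in(0,1)$ so small that (15) holds. At the points $b_0-1-v<b_0-\theta-a<b_0-1$, prescribe the values $1/q<a<1$. Interpolate linearly and extend by the last equation in (16).

In case (2), take $b_0=\mu(\omega,\beta)(\theta+a)/P$. By (4), the bracket in (15) tends to $2\theta-1-\mu(\omega,\beta)>0$ as $a\downarrow1-\theta$. Fix $a$ close to $1-\theta$ and put

$$m(\xi)=a^{(b_0-1-\xi)/(\theta+a-1)},\qquad Q=a^{-v/(\theta+a-1)}.$$

In case (3), we have $\rho>2+2\mu(0,\beta)$. Choose $a$ and $b_0$ as in case (2), but with $\mu(0,\beta)$ in place of $\mu(\omega,\beta)$. Then (15) holds for every $\omega\in(0,1]$. The same formulas for $m$ and $Q$ give $\log Q=K_0\omega$, with $K_0$ independent of $\omega$.

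**Step 2.** We define the problem and compute one iteration for small $h$. Put $\xi(x)=h^{-1}\arg x$ and

$$m_1=\min\{1,m\},\qquad m_2(\xi)=\min\{1,Q^{(\xi-b_0)/v}\}.$$

By (12), there are maximal monotone operators $B_1,B_2$, each having a zero at the origin, for which every $x$ with $\operatorname{Re}x>0$ has the coefficients $hm_1(\xi(x))$ and $h^3m_2(\xi(x))$, respectively. Let

$$A=h^{-1}I,\qquad C=\mathbb C,\qquad\phi(x,y)=\langle-ihx,y-x\rangle,\qquad\delta=h^3.$$

Then (A1)–(A4) hold, $T_rx=x/(1-ihr)$ and $S=\{0\}$.

Consider one iteration from a point $x$ with $|x|\ge1/2$. Let $(\xi,\lambda,r)$, where $\xi=\xi(x)$, range over a compact subset of $\mathbb R\times(0,\infty)^2$. We have $y=x(1-i\beta hr)/(1-ihr)$. For small $h$, (13) holds with the unique solutions $s_h,p_h,a_h$ of

$$
\begin{aligned}
s_h&=\lambda m_1\bigl(\xi(y)-h^{-1}\arctan(hs_h)\bigr),\\
p_h&=\lambda m_2\bigl(\xi(y)-h^{-1}\arctan(h^3p_h)\bigr),\\
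a_h&=\lambda m_1\bigl(\xi(w)-h^{-1}\arctan(ha_h)\bigr).
\end{aligned}
$$

The right sides are nonincreasing in the unknowns, and $m_1,m_2$ are uniformly continuous. Hence the solutions converge uniformly to the positive numbers $s,p,a'$ determined by

$$s=\lambda m_1(\xi+b-s),\qquad p=\lambda m_2(\xi+b),\qquad a'=\lambda m_1(\xi+b-t-a'),$$

where $b=(1-\beta)r$ and $t=2\theta ps^2/(p^2+s^2)$.

Replacing $(\omega_n,\tau_n)$ by $(\omega,0)$ changes the next iterate $x^+$ by $O(h^3)|x|$. Thus (14) and the identity $|(1-\omega)x+\omega u|^2=(1-\omega)|x|^2+\omega|u|^2-\omega(1-\omega)|u-x|^2$ give, uniformly,

$$\xi(x^+)=\xi^++o(1),\qquad\log|x^+/x|^2=h^2(\Delta+o(1)),\tag{17}$$

where $\xi^+$ and $\Delta$ are the following continuous functions of $(\xi,\lambda,r)$:

$$\xi^+=\xi-\omega(t+a'-b),\qquad\Delta=\omega\bigl[t^2-a'^2-Pb^2-(1-\omega)(t+a'-b)^2\bigr].\tag{18}$$

**Step 3.** We construct one period for the recursion (18), starting at $\xi=0$. Put $\Lambda=1/(Q-1)$ and choose an integer $k$ with $k\Delta_0>5\Lambda+2$.

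In the first $k$ steps, take $\lambda=1,Q,\dots,Q^{k-1}$ and $r=b_0/(1-\beta)$. By (16) and induction, each step has $s=p=1$, $t=\theta$ and $a'=a$. It lowers $\xi$ by $v$ and has $\Delta=\Delta_0$.

In the next $N$ steps, take $\lambda=Q^{-N},\dots,Q^{-1}$ and $(1-\beta)r=\chi/N$, where

$$\chi_1:=\frac{kv}{2\omega}\le\chi\le\chi_2:=\frac{2kv}{\omega}+2\Lambda,\qquad N\ge(P+1)\chi_2^2.$$

Since $m_1\le1$ and $t\le s$, each of these steps has $0<t,a'\le\lambda$. Hence $\Delta\ge-5\lambda^2-(P+1)\chi^2/N^2$. The total change of $\xi$ during these steps lies in $[\omega(\chi-2\Lambda),\omega\chi]$.

Therefore, the sum of $\Delta$ over the whole period exceeds $1$ for every $\chi\in[\chi_1,\chi_2]$. The final value of $\xi$ is at most $-kv/2$ for $\chi=\chi_1$ and at least $kv$ for $\chi=\chi_2$.

**Step 4.** The numbers $k,N,\chi_1,\chi_2$ do not depend on $h$. Apply (17) $k+N$ times. For a sufficiently small fixed $h$, the actual iteration over one period, started at any real $x\ge1$, has these properties:

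- all iterates lie in the right half-plane and have modulus at least $x/2$;
- the squared modulus is multiplied by at least $\exp(h^2/2)$;
- the final argument is negative for $\chi=\chi_1$ and positive for $\chi=\chi_2$.

The final iterate is continuous in $\chi$, so some $\chi$ makes it real and positive. Repeating this choice in every period gives $|x_n|\to\infty$. The sequence $\{\lambda_n\}$ is periodic with $\lambda_{n+1}\le Q\lambda_n$, and the $r_n$ lie in a fixed compact subinterval of $(0,\infty)$. □

**Corollary 1.** *Let $\rho_n\equiv\rho\in(0,4)$, and understand convergence as in Theorem 1.*

(1) *Let $q\ge1$. Algorithm 1 converges for all problems, starting points and admissible parameters with $\lambda_{n+1}\le q\lambda_n$ if and only if $\rho\le\max\{2,4/q\}$. The same holds for Algorithm 2.*

(2) *Let $\alpha_n\equiv\alpha\in(0,1)$ and $\beta_n\equiv\beta\in[0,1)$. Algorithm 3 converges for all problems, starting points and admissible $\lambda_n,r_n,\tau_n$ if and only if $\rho\le2+2\mu(\alpha,\beta)$.*

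**Proof.** In (1), $\omega_n\to1$. Thus $\rho\le4/q$ implies (C1), and $\rho\le2$ implies (C2). In (2), $\omega_n\to\alpha$, so the stated bound is (C2). For necessity, apply Theorem 2 with $\alpha_n=\delta'/(n+1)$ in (1) and $\tau_n=\delta'/(n+1)$ in (2), where $\delta'>0$ is small. □

### 3.4. Divergence Analysis for Prescribed Resolvent Parameters

In Theorem 2, we chose $\lambda_n$ and used the equilibrium step to return the iterates to their initial direction. In infinite dimensions, $\lambda_n$ can be prescribed and no equilibrium step is needed.

**Theorem 3.** *Let $q>1$, let $\lambda_{n+1}\ge q\lambda_n>0$ for all $n$, and let $\max\{2,4/q\}<\rho<4$. There are a problem in $H_1=H_2=\ell^2$, with $A$ a multiple of the identity, and a starting point for which the basic iteration satisfies $\|x_n\|=R^n$ with $R>1$.*

**Proof.** Choose $\max\{1-\theta,1/q\}<a<\theta$. Put

$$\zeta=\zeta(\theta,a,h),\qquad\varphi=-\arg\zeta,\qquad\sigma=\sin\varphi,\qquad\kappa=\sqrt{\frac{1-\sigma}{1+\sigma}}.$$

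By (14), we can fix $h$ so small that

$$|\zeta|>1,\qquad\arctan h<\varphi<\pi/2,\qquad\kappa^2aq\ge1.$$

Let $v_n\in\ell^2$ be the normalization of the sequence consisting of $n$ zeros followed by $1,2\kappa,3\kappa^2,\dots$. Summing the series gives

$$K_j:=\langle v_n,v_{n+j}\rangle=\kappa^j(1+j\sigma)\qquad(j\ge0).$$

In particular, $K_1=\cos\varphi$. Direct substitution shows that

$$K_{|j-1|}-K_1K_j=j\sigma^2\kappa^{j-1},\qquad K_1K_j-K_{j+1}=j\sigma^2\kappa^{j+1}.\tag{19}$$

Identify the plane spanned by $v_n,v_{n+1}$ with $\mathbb C$ by $v_n\mapsto1$ and $v_{n+1}\mapsto\exp(-i\varphi)$. Multiplication by $i$ in this plane is the map $I_n$ given by

$$\sigma I_nv_n=K_1v_n-v_{n+1},\qquad\sigma I_nv_{n+1}=v_n-K_1v_{n+1}.$$

Let $\Sigma_n$ be the convex cone generated by $v_n,v_{n+1}$. Let $n<n'$, and let $v_k$ and $v_{k+j}$ be generators of $\Sigma_n$ and $\Sigma_{n'}$, respectively. By (19), both $-\langle I_nv_k,v_{k+j}\rangle$ and $\langle I_{n'}v_{k+j},v_k\rangle$ belong to $\{j\sigma\kappa^{j-1},j\sigma\kappa^{j+1}\}$. By bilinearity,

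$$-\langle I_nx,x'\rangle\ge\kappa^2\langle I_{n'}x',x\rangle\ge0\qquad(x\in\Sigma_n,\ x'\in\Sigma_{n'}).$$

For such points and $0\le m'\le\kappa^2m$, it follows that

$$\langle mI_nx-m'I_{n'}x',x-x'\rangle\ge(\kappa^2m-m')\langle I_{n'}x',x\rangle\ge0.\tag{20}$$

Put $x_n=|\zeta|^nv_n$ and $A=h^{-1}I$. In the $n$-th plane, we have $x_{n+1}=\zeta x_n$, and we prescribe the following coefficients.

| Operator | Point of $\Sigma_n$ | Coefficient |
|---|---|---|
| $B_1$ | $x_n/(1+ih)$ | $h/\lambda_n$ |
| $B_1$ | $\zeta x_n$ | $ah/\lambda_n$ |
| $B_2$ | $Ax_n/(1+ih^3)$ | $h^3/\lambda_n$ |

Monotonicity within one plane follows from (12). Between different planes, it follows from (20), because $1/\lambda_{n'}\le\kappa^2a/\lambda_n$ for $n'>n$. Add $(0,0)$ to both sets and take maximal monotone extensions. Then $0\in S$, and (13) holds at every $y=x_n$ with $s=p=1$. Thus $\{x_n\}$ is the orbit of the basic iteration. □

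**Remark 1.** The first step of this orbit uses only $\lambda_0$. Hence, for every $\rho\in(2,4)$, Algorithm 1 with fixed $\lambda$ and small $\alpha_0$ can increase the distance to a solution, contrary to inequality (38) of [1]. The terms $N_n$ in Lemma 5 account for such increases.

Next, we show that isolated increases of $\lambda_n$ are already enough to lose part of the range of $\rho$.

**Theorem 4.** *For every $q>1$, there is $\rho_0<4$ with the following property. If $\rho_0<\rho<4$ and a positive sequence satisfies $\lambda_{n+1}\ge q\lambda_n$ for infinitely many $n$, then there are a problem in $\ell^2$ and a starting point for which the basic iteration satisfies $\|x_n\|\to\infty$.*

**Proof.** Choose $a>0$ with $a^2+q^{-2}<1$. By (14), for $\theta=1$ and a small fixed $h$, the number $\zeta=\zeta(\theta,a,h)$ satisfies

$$(2\theta-1)|\zeta|^2>1+h^2/q^2,\qquad\arctan h<-\arg\zeta<1-\arctan(h/q).\tag{21}$$

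By continuity, there is $\rho_0\in(2,4)$ such that (21) holds for $\rho_0/4<\theta<1$.

**Step 1. The orbit.** Let $H_1$ be the orthogonal sum of planes $\Pi_0,\Pi_1,\dots$, each identified with $\mathbb C$. Let $1_j$ be the number $1$ in $\Pi_j$. Choose $n_1<n_2<\cdots$ with $n_{j+1}\ge n_j+2$ and $\lambda_{n_j+1}\ge q\lambda_{n_j}$. Starting from $x_0=1_0$, we define points $x_n$ and unit vectors $\nu_n$ by three kinds of steps.

- *Transfer*, for $n=n_j$. Here $x_n\in\Pi_{j-1}$, and we put
$$\nu_n=\frac{x_n/\|x_n\|-\sqrt{2\theta-1}\,1_j}{\sqrt{2\theta}},\qquad x_{n+1}=\frac{\sqrt{2\theta-1}\,\|x_n\|}{1+ih/q}\,1_j.$$
- *Amplification*, for $n=n_j+1$. Let $\nu_n$ be the direction of $ix_n/(1+ih^3)$, and put $x_{n+1}=\zeta x_n$.
- *Waiting*, for all other $n$. With $\delta_n=2^{-n-3}$, let $\nu_n$ be the direction of $ix_n/(1+i\delta_n)$, and put
$$x_{n+1}=\frac{1-i(2\theta-1)\delta_n}{1+i\delta_n}\,x_n.$$

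In every case, $k_n:=\langle\nu_n,x_n\rangle>0$. Within each plane, the arguments of the iterates decrease and stay in $(-3/2,0]$. The waiting steps together multiply the squared norm by at least $\prod(1+\delta_n^2)^{-1}>0$. By (21), each transfer with the following amplification multiplies it by a fixed number greater than $1$. Hence $\|x_n\|\to\infty$.

**Step 2. The operator $B_1$.** At a waiting or transfer step, give $x_n$ the coefficient $0$. At an amplification step, give the points

$$x_n,\qquad x_n/(1+ih),\qquad\zeta x_n$$

the respective coefficients

$$\frac{h}{q\lambda_{n-1}}\ \ge\ \frac h{\lambda_n}\ >\ \frac{ah}{\lambda_n}.$$

Within each plane, monotonicity follows from (12) and (21). For pairs in different planes, the monotonicity product is zero. Add $(0,0)$ and let $B_1$ be a maximal monotone extension.

**Step 3. The operators $A$ and $B_2$.** Let $H_2=\ell^2$ have the standard basis $\{\mathbf e_n\}$, and put

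$$Ax=\sum_nc_n\langle\nu_n,x\rangle\mathbf e_n.$$

Here $c_n=1/h$ at amplification steps, and the other $c_n\in(0,2^{-n}]$ are chosen below. The vectors $\nu_n$ of the amplification steps are orthonormal, so $A$ is bounded. For $B_2$, prescribe $(0,0)$ and the pairs

$$\bigl(Ax_n-c_nk_n\mathbf e_n,\ c_nk_n\mathbf e_n/\lambda_n\bigr).$$

The two components of each pair are orthogonal. Thus monotonicity means that, for all $n<l$,

$$\frac{c_n^2k_n}{\lambda_n}\langle\nu_n,x_l\rangle+\frac{c_l^2k_l}{\lambda_l}\langle\nu_l,x_n\rangle\le0.\tag{22}$$

Suppose that $x_n$ and $x_l$ lie in different planes. Then $\langle\nu_l,x_n\rangle=0$. Also, $\langle\nu_n,x_l\rangle=0$ unless $n$ is the transfer into the plane of $x_l$, in which case it is negative.

Suppose that they lie in the same plane. Then $n$ is not a transfer and $l$ is not an amplification. The vector $\nu_n$ is the direction of $ix'$, where $x'=x_n/(1+i\delta_n)$ or $x'=x_n/(1+ih^3)$. Since $0<\arg x'-\arg x_l<\pi$, we have $\langle\nu_n,x_l\rangle<0$. Hence we can choose the free numbers $c_l$ successively so small that (22) holds for all $n<l$. Let $B_2$ be a maximal monotone extension. Then $0\in S$.

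**Step 4. Verification.** By construction, $E_nx_n=c_nk_n\mathbf e_n$ and $F_nx_n=c_n^2k_n\nu_n$. At a waiting or transfer step, $G_nx_n=0$. Thus $\gamma_n=2\theta/c_n^2$ and

$$w_n=x_n-2\theta k_n\nu_n.$$

At a waiting step, $k_n\nu_n=i\delta_nx_n/(1+i\delta_n)$. Hence $w_n=x_{n+1}$, which is a zero of $B_1$. At a transfer step, $w_n=(1+ih/q)x_{n+1}$, whose resolvent is $x_{n+1}$ by Step 2. At an amplification step, $k_n\nu_n=ih^3x_n/(1+ih^3)$, so (13) holds with $s=p=1$ and $u_n=\zeta x_n$. Therefore, $\{x_n\}$ is the orbit of the basic iteration. □

Theorems 1, 3 and 4 give the following result.

**Corollary 2.**

(1) *Let $\lambda_n=\lambda_0q^n$, where $\lambda_0>0$ and $q\ge1$, and let $\rho\in(0,4)$. The basic iteration converges weakly to a solution for all problems and starting points if and only if $\rho\le\max\{2,4/q\}$.*

(2) *Let $\inf\lambda_n>0$. The basic iteration converges weakly to a solution for all problems, starting points and $\rho\in(0,4)$ if and only if $\limsup\lambda_{n+1}/\lambda_n\le1$.*

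## 4. Applications to Fixed Point and Split Convex Optimization Problems

Let $T:C\to C$ be continuous and pseudo-contractive, that is, let $I-T$ be monotone. As in [1], the choice $\phi(x,y)=\langle x-Tx,y-x\rangle$ gives $\mathrm{EP}(\phi)=\mathrm{Fix}(T)$. The bifunction in Theorem 2 arises from $T=(1+ih)I$. Hence Corollary 1 remains valid for this smaller class of bifunctions.

In split convex optimization, $B_1$ is a subdifferential, and faster growth is allowed.

**Theorem 5.** *Let $B_1=\partial\psi$, where $\psi$ is proper, convex and lower semi-continuous, and let $S\ne\varnothing$. Let the parameters be admissible with $\omega_n\equiv1$, and put $k_n=\lambda_n/\lambda_{n-1}$. If*

$$\limsup_{n\to\infty}\frac{\rho_n^2}{16}\cdot\frac{k_n^2}{1+k_n}\le1,$$

*then the conclusions of Theorem 1 hold. In particular, they hold whenever $\limsup k_n\le(1+\sqrt5)/2$.*

**Proof.** We may assume that $\min\psi=0$. Since $\langle e_n,u_n-z\rangle\ge\lambda_n\psi(u_n)$ for $z\in S$, inequality (5) holds with $\|e_n\|^2$ replaced by

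$$M_{n+1}:=\|e_n\|^2+2\lambda_n\psi(u_n).$$

For $n\ge1$, inequality (10) and the minimizing property of the proximal point give, respectively,

$$s_n^2\le\|y_n-u_{n-1}\|^2+k_n^2\|e_{n-1}\|^2,\qquad s_n^2\le\|y_n-u_{n-1}\|^2+2k_n\lambda_{n-1}\psi(u_{n-1}).$$

Combine them with the weights $1/(1+k_n)$ and $k_n/(1+k_n)$. We obtain (11) with $\hat x_n=u_{n-1}$ and $q_n^2=\max\{1,k_n^2/(1+k_n)\}$. With these definitions, the rest of Case II of Lemma 5 and the proof of Theorem 1 are unchanged. □

We do not claim that the bound in Theorem 5 is optimal.

## 5. Examples and Comparisons

**Example 1.** The first experiment in [1] uses Algorithm 1 with $\rho_n=3-1/(n+1)$, $\alpha_n=1/(n+1)$ and $\beta_n=1/(n+1)^2$ for $n\ge1$. For these parameters, (C1) reads $\limsup\lambda_{n+1}/\lambda_n\le4/3$. By Corollary 1, the number $4/3$ cannot be increased for $\rho_n\equiv3$.

**Example 2.** Consider Algorithm 3 with constant $\rho\in(0,4)$, $\beta\in[0,1)$ and $\alpha\in(0,1)$. Let $q^*$ be the supremum of all $q$ for which $\lambda_{n+1}\le q\lambda_n$ guarantees convergence for all problems and admissible parameters.

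If $\rho<3+\beta$, then $q^*=\infty$ for all sufficiently small $\alpha$, by Corollary 1(2). If $\rho>3+\beta$, then (C1) and Theorem 2(3) give

$$\frac12\Bigl(1-\frac{\rho^2}{16}\Bigr)\alpha\le\log q^*\le K_0\alpha.$$

Thus strong damping removes the growth restriction below $\rho=3+\beta$, and makes it arbitrarily severe above this value. For instance, take $\rho=7/2$, $\beta=1/4$ and $q=8/7$. Algorithms 1 and 2 always converge, while Algorithm 3 with a small $\alpha$ can tend to infinity.

## 6. Conclusions

With the self-adaptive step size of [1], the resolvent parameter cannot be varied freely. For admissible parameters and a constant factor $\rho\in(2,4)$, the largest uniform bound on $\lambda_{n+1}/\lambda_n$ that guarantees convergence of Algorithms 1 and 2 is exactly $4/\rho$. No bound is needed for $\rho\le2$.

Two questions remain open. The first is the exact value of $q^*$ for Algorithm 3 when $\rho>2+2\mu(\alpha,\beta)$. The second is the exact growth bound when $B_1$ and $B_2$ are subdifferentials.
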